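\documentclass[DIV=12,parskip=half]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wsto}{\stackrel{*}{\rightharpoonup}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of $\Gamma$-Convergence for the
$L^\alpha$-Regularized Beckmann Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lorenz, Mahler and Meyer showed that the $L^\alpha$-regularized Beckmann
problem, with or without an additional Huber term, $\Gamma$-converges to the
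Beckmann problem as the regularization vanishes. We give a short proof of
their theorem. Instead of mollifying a flow and then repairing its divergence,
we subtract one fixed $L^\alpha$ flow and smooth the divergence-free
remainder. No elliptic equation has to be solved. The argument also dispenses
with the regularity assumption on the Neumann Laplacian, the enlargement of the
domain and the coupling of the two parameters. A small modification covers all
bounded Lipschitz domains.
\end{abstract}

\section{Introduction}

Let $\mu^+$ and $\mu^-$ be probability measures on a compact set
$\Omega\subset\R^d$, let $\mu:=\mu^+-\mu^-$, and let $w\ge0$ be a continuous
cost. Beckmann's problem~\cite{Beckmann} asks for the cheapest vector measure
on $\Omega$ with divergence $\mu$:
\begin{equation}\tag{BP}\label{BP}
  \inf\bigl\{J(q) \bigm| q\in\M(\Omega,\R^d),\ \dv q=\mu\bigr\},
  \qquad J(q):=\int w\dd|q| .
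\end{equation}
Minimizers can be singular and need not be unique. Lorenz, Mahler and
Meyer~\cite{LMM} therefore add the term $\frac\eps\alpha\|q\|_\alpha^\alpha$
and, for the sake of a Newton method, a Huber term with parameter $\delta$.
Their main theorem says that the resulting problems $\Gamma$-converge
to~\eqref{BP}, both for $\delta=0$, $\eps\to0$ and for $(\eps,\delta)\to0$
\cite[Theorems~4.5 and~4.10]{LMM}.

The difficulty is to approximate a measure $q$ by $L^\alpha$ fields whose
divergence is \emph{exactly} $\mu$, since mollifying $q$ also mollifies $\mu$.
In~\cite{LMM} the error is removed by solving a Neumann problem with measure
data on an enlarged domain. This requires an elliptic regularity hypothesis and
estimates that are uniform as the domain varies.

We avoid creating the error. Fix any field $u\in L^\alpha$ with $\dv u=\mu$ and
put
\begin{equation}\label{idea}
  v_k:=u+S_k(q-u)=S_kq+(u-S_ku),
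\end{equation}
where $S_k$ shrinks a measure slightly into the interior of $\Omega$ and then
mollifies it. The first expression shows that $\dv v_k=\mu$, because $S_k$
preserves divergence-free measures. The second shows that $v_k$ asymptotically
costs no more than $q$, because $S_k$ is an averaging operator and
$S_ku\to u$ in $L^1$.

\subsection{Notation and problem statement}

For a compact set $D\subset\R^d$, we write $\M(D,\R^d)$ for the finite vector
measures on $D$, $|D|$ for its Lebesgue measure and $D^\circ$ for its interior.
Integrable fields are identified with the measures they induce, and both are
extended to $\R^d$ by zero. The $L^r$ norm is $\|\cdot\|_r$, the exponent
conjugate to $\alpha$ is $\alpha'$, and $t_+:=\max\{t,0\}$. The closed ball of
radius $r$ about $0$ is $B_r$. The following is assumed throughout.

\begin{assumption}\label{general}
The set $\Omega\subset\R^d$ is compact and is the closure of the bounded,
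connected Lipschitz domain $\Omega^\circ$. The measures $\mu^\pm$ are
probability measures on $\Omega$, the function $w:\R^d\to[0,\infty)$ is
continuous, and $1<\alpha<\frac d{d-1}$, that is, $d<\alpha'<\infty$.
\end{assumption}

A cost given only on a compact set is extended to $\R^d$ by Tietze's theorem;
any continuous non-negative extension will do. For a compactly supported vector
measure $q$, the equation $\dv q=\mu$ means
\begin{equation}\label{weak}
  -\int\nabla\varphi\cdot\mathrm{d}q=\int\varphi\dd\mu
  \qquad\forall\,\varphi\in C^1(\R^d).
\end{equation}
This includes the zero-flux boundary condition. For compact $D\supset\Omega$
let
\[
  \A(D):=\{v\in L^\alpha(D,\R^d)\mid \dv v=\mu\}.
\]
This set is closed and convex in $L^\alpha(D,\R^d)$, and
$\A(\Omega)\subset\A(D)$. For $\eps>0$ and $\delta\ge0$ define
\[
  g_{\eps,\delta}(x,p):=
  \begin{cases}
    \dfrac{w(x)}{2\delta}|p|^2-\delta w(x), & |p|<\delta,\\[2ex]
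    w(x)|p|+\dfrac\eps\alpha(|p|-\delta)^\alpha-\dfrac32\delta w(x),
      & |p|\ge\delta .
  \end{cases}
\]
This is the integrand called $\mathcal G^*_{\eps,\delta}$ in~\cite{LMM}. The
regularized problem on $D$ is
\begin{equation}\tag{BP$_{\eps,\delta}$}\label{BPreg}
  \inf_{v\in\A(D)}E^D_{\eps,\delta}(v),
  \qquad E^D_{\eps,\delta}(v):=\int_D g_{\eps,\delta}(x,v(x))\dd x .
\end{equation}
The choice $\delta=0$ gives the pure $L^\alpha$-regularization
$E^D_{\eps,0}(v)=J(v)+\frac\eps\alpha\|v\|_\alpha^\alpha$.

\begin{remark}\label{tests}
In~\cite{LMM}, $D$ is the closure of a Lipschitz domain, and the constraint is
tested with $C^1(D)$ for measures and with $W^{1,\alpha'}(D^\circ)$ for
$L^\alpha$ fields. Both conditions are equivalent to~\eqref{weak}: restrictions
of functions in $C^1(\R^d)$ are dense in both spaces, and
$W^{1,\alpha'}(D^\circ)$ embeds continuously into $C(D)$.
\end{remark}

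\subsection{Related Work}

The convergence theorems are those of~\cite{LMM}, and we know of no other proof
of them. Our $\liminf$-arguments are the usual ones and are essentially those
of~\cite{LMM}. Mollification followed by a Neumann correction on a larger
domain is also used by Santambrogio~\cite[Lemma~1.2]{Santambrogio}, in a
situation where the marginals may be smoothed as well.

The ingredients of~\eqref{idea} are known. The closest work in method is that
of Arroyo-Rabasa~\cite{ArroyoRabasa}. He relaxes functionals of linear growth
under a linear differential constraint by writing the feasible set as a
particular solution plus the kernel. The density of functions among the
measures in the kernel is a hypothesis there, noted to hold on strictly star
shaped domains. His results concern open sets, integrable right-hand sides and
coercive integrands. Shrinking a field before mollifying it is a classical
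device, see e.g.~\cite[Chapter~I]{Temam}. Ern and Guermond~\cite{ErnGuermond}
construct operators of this kind that commute with the divergence on Lipschitz
domains, and our appendix follows their idea. Such operators also appear in
recent recovery constructions for other energies:
\cite[Section~9.2]{Fillings} uses the same dilation and mollification as we do,
and~\cite{HMZ} uses a divergence-preserving transformation of the flux.
Finally, the solvability of $\dv u=\mu$ in $L^\alpha$ by duality is standard;
see Brasco and Petrache~\cite{BrascoPetrache}.

Our contribution is the observation that these ingredients, combined as
in~\eqref{idea}, replace the entire elliptic part of~\cite{LMM}. The proofs
below use none of the results just discussed, only textbook facts.

\subsection{Organization}

Section~\ref{sec:existence} provides the field $u$ and a two-sided bound for
the objective. Section~\ref{sec:approx} proves the main theorem and then treats
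the limit $\delta\to0$ for fixed $\eps$. Section~\ref{sec:conclusion} compares
the two proofs. The appendix, which is not needed for the results
of~\cite{LMM}, removes the assumption that $\Omega$ is star shaped.

\section{Existence of solutions}\label{sec:existence}

Morrey's embedding~\cite[Theorem~4.12]{Adams} and Poincar\'e's inequality give,
since $\alpha'>d$, a constant $C$ with
\begin{equation}\label{morrey}
  \max_\Omega|\varphi-\bar\varphi|
  \le C\|\nabla\varphi\|_{L^{\alpha'}(\Omega)}
  \qquad\forall\,\varphi\in C^1(\R^d),
\end{equation}
where $\bar\varphi$ is the mean of $\varphi$ over $\Omega$.

\begin{lemma}\label{feasible}
The set $\A(\Omega)$ is not empty.
\end{lemma}
\begin{proof}
By~\eqref{morrey} and $\mu(\Omega)=0$,
\[
  \Bigl|\int\varphi\dd\mu\Bigr|=\Bigl|\int(\varphi-\bar\varphi)\dd\mu\Bigr|
  \le 2C\|\nabla\varphi\|_{L^{\alpha'}(\Omega)} .
\]
So $\nabla\varphi\mapsto-\int\varphi\dd\mu$ is a well-defined bounded linear
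functional on a subspace of $L^{\alpha'}(\Omega,\R^d)$. By the Hahn--Banach
theorem it is represented by some $u\in L^\alpha(\Omega,\R^d)$, and this $u$
satisfies~\eqref{weak}.
\end{proof}

The Huber term enters the convergence proofs only through the next estimate.

\begin{lemma}\label{sandwich}
For compact $D$, $v\in L^\alpha(D,\R^d)$, $\eps>0$ and $\delta\ge0$,
\[
  J(v)+\frac\eps\alpha\bigl(\|v\|_\alpha-\delta|D|^{1/\alpha}\bigr)_+^\alpha
  -\frac32\delta\int_Dw\dd x
  \ \le\ E^D_{\eps,\delta}(v)\ \le\ J(v)+\frac\eps\alpha\|v\|_\alpha^\alpha .
\]
\end{lemma}
\begin{proof}
We have the pointwise bounds
\[
  w|p|+\frac\eps\alpha(|p|-\delta)_+^\alpha-\frac32\delta w
  \le g_{\eps,\delta}(\cdot,p)\le w|p|+\frac\eps\alpha|p|^\alpha .
\]
They are clear for $|p|\ge\delta$. For $|p|<\delta$, the middle term is
non-positive and exceeds the left one by $w(|p|-\delta)^2/(2\delta)$. Now
integrate and use
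$\|v\|_\alpha\le\|(|v|-\delta)_+\|_\alpha+\delta|D|^{1/\alpha}$.
\end{proof}

\begin{corollary}
Problem~\eqref{BPreg} has a solution for every compact $D\supset\Omega$.
\end{corollary}
\begin{proof}
The integrand is continuous, and it is a convex non-decreasing function of
$|p|$. By the bounds above, $E^D_{\eps,\delta}$ is thus convex, continuous and
coercive on the reflexive space $L^\alpha(D,\R^d)$. It attains its minimum on
the non-empty closed convex set $\A(D)$.
\end{proof}

\section{Approximation Results}\label{sec:approx}

Fix a compact set $K\supset\Omega$. As in~\cite{LMM}, $\Gamma$-convergence
(see~\cite{Braides}) refers to weak-$*$ convergent sequences in $\M(K,\R^d)$.
Thus $F_n$ $\Gamma$-converges to $F$ if, for every $q$,
\begin{enumerate}
\item $F(q)\le\liminf_nF_n(q_n)$ for all sequences $q_n\wsto q$, and
\item $F(q)\ge\limsup_nF_n(q_n)$ for some sequence $q_n\wsto q$.
\end{enumerate}
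We work under the geometric hypothesis of~\cite{LMM}.

\begin{assumption}\label{star}
The set $\Omega$ is strictly star shaped: $\lambda\Omega\subset\Omega^\circ$
for $0\le\lambda<1$.
\end{assumption}

The following lemma is the heart of the proof.

\begin{lemma}\label{density}
Let Assumption~\ref{star} hold and let $q\in\M(\Omega,\R^d)$ satisfy
$\dv q=\mu$. Then there are $v_k\in\A(\Omega)$ with $v_k\wsto q$ and
$\limsup_kJ(v_k)\le J(q)$.
\end{lemma}
\begin{proof}
Let $\lambda_k:=k/(k+1)$. Since $\lambda_k\Omega$ is a compact subset of
$\Omega^\circ$, there is $r_k\in(0,1/k]$ with
$\lambda_k\Omega+B_{r_k}\subset\Omega$. Let $\rho_k\ge0$ be smooth, supported
in $B_{r_k}$ and of integral one. For $p\in\M(\Omega,\R^d)$ set
\[
  S_kp(y):=\int\rho_k(y-\lambda_kx)\dd p(x).
\]
This is a smooth field on $\R^d$ with support in $\Omega$. Take
$u\in\A(\Omega)$ from Lemma~\ref{feasible} and define $v_k:=u+S_k(q-u)$.

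\emph{Feasibility.} The measure $p:=q-u$ annihilates gradients
by~\eqref{weak}. Hence, for every $y\in\R^d$,
\begin{equation}\label{divfree}
  \dv S_kp(y)=\int(\nabla\rho_k)(y-\lambda_kx)\cdot\mathrm{d}p(x)
  =-\frac1{\lambda_k}\int\nabla_x\bigl[\rho_k(y-\lambda_kx)\bigr]
   \cdot\mathrm{d}p(x)=0 .
\end{equation}
Therefore $v_k\in\A(\Omega)$.

\emph{Convergence.} For a continuous scalar or vector function $f$ on $\R^d$,
the averages $f_k(x):=\int\rho_k(y-\lambda_kx)f(y)\dd y$ converge to $f$
uniformly on $\Omega$. Fubini's theorem gives, for every continuous field
$\xi$,
\begin{equation}\label{averages}
  \int\xi\cdot S_kq\dd y=\int\xi_k\cdot\mathrm{d}q\to\int\xi\cdot\mathrm{d}q
  \qquad\text{and}\qquad
  J(S_kq)\le\int w_k\dd|q|\to J(q).
\end{equation}
So the two asserted limit properties hold for $S_kq$. They carry over to $v_k$
if $v_k-S_kq=u-S_ku$ tends to zero in $L^1$. Now $S_ku=\rho_k*u^{(k)}$ with
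$u^{(k)}:=\lambda_k^{-d}u(\cdot/\lambda_k)$, and so
\[
  \|S_ku-u\|_1\le\|u^{(k)}-u\|_1+\|\rho_k*u-u\|_1\to0
\]
by the continuity of dilations and the convergence of mollifications in
$L^1(\R^d)$.
\end{proof}

Now let $\eps_n>0$ and $\delta_n\ge0$ be any sequences tending to zero. Let
$\Omega_n$ be any compact sets with
\begin{equation}\label{domains}
  \Omega\subset\Omega_n\subset K,\qquad
  \max_{x\in\Omega_n}\dist(x,\Omega)\to0 .
\end{equation}
In particular, $\Omega_n=\Omega$ is allowed. On $\M(K,\R^d)$ define
\[
  H_n(q):=\begin{cases}
    E^{\Omega_n}_{\eps_n,\delta_n}(q), & q\in\A(\Omega_n),\\
    \infty, & \text{else},
  \end{cases}
  \qquad
  H(q):=\begin{cases}
    J(q), & q\in\M(\Omega,\R^d),\ \dv q=\mu,\\
    \infty, & \text{else}.
  \end{cases}
\]

\begin{theorem}\label{main}
Let Assumptions~\ref{general} and~\ref{star} hold. Then $H_n$
$\Gamma$-converges to $H$ with respect to weak-$*$ convergence in
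$\M(K,\R^d)$.
\end{theorem}
\begin{proof}
\emph{1. $\liminf$-condition.} Let $q_n\wsto q$. We may assume that
$\liminf_nH_n(q_n)<\infty$ and, after passing to a subsequence that attains the
lower limit, that $q_n\in\A(\Omega_n)$ for all $n$. Then~\eqref{weak} passes to
the limit, so $\dv q=\mu$. By~\eqref{domains}, a continuous field with compact
support in $\R^d\setminus\Omega$ vanishes on $\Omega_n$ for large $n$. Hence
$q$ is concentrated on $\Omega$, and $H(q)=J(q)$. The functional
\[
  J(q)=\sup\Bigl\{\int w\,\xi\cdot\mathrm{d}q \Bigm|
  \xi\in C(K,\R^d),\ |\xi|\le1\Bigr\}
\]
is weak-$*$ lower semicontinuous. With Lemma~\ref{sandwich} we obtain
\[
  H(q)\le\liminf_nJ(q_n)
  \le\liminf_n\Bigl(H_n(q_n)+\frac32\delta_n\int_Kw\dd x\Bigr)
  =\liminf_nH_n(q_n).
\]

\emph{2. $\limsup$-condition.} If $H(q)=\infty$, take $q_n:=q$. Otherwise we
run slowly through the sequence $(v_k)$ of Lemma~\ref{density}. Let $k(n)$ be
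the largest $k\le n$ with $\sqrt{\eps_n}\,\|v_k\|_\alpha^\alpha\le1$, or
$k(n):=1$ if there is none. Each fixed $k$ qualifies for all large $n$, so
$k(n)\to\infty$ and $q_n:=v_{k(n)}\wsto q$. Moreover,
$q_n\in\A(\Omega)\subset\A(\Omega_n)$, and Lemma~\ref{sandwich} yields
\[
  \limsup_nH_n(q_n)
  \le\limsup_n\Bigl(J(v_{k(n)})+\frac{\sqrt{\eps_n}}\alpha\Bigr)
  \le J(q)=H(q). \qedhere
\]
\end{proof}

\begin{remark}
In~\cite{LMM} the sets $\Omega_n$ are dilates $(1+s_n)\Omega$ that shrink to
$\Omega$, and $K$ is their union, so~\eqref{domains} holds. In view of
Remark~\ref{tests}, the case $\delta_n=0$ of Theorem~\ref{main} contains
\cite[Theorem~4.5]{LMM}, and the case $\delta_n>0$ contains
\cite[Theorem~4.10]{LMM}. The condition $\eps\,h(\delta)^\alpha\to0$ imposed in
the latter is not needed.
\end{remark}

\begin{corollary}\label{minimizers}
In the setting of Theorem~\ref{main}, let $w>0$ on $\Omega$ and let $q_n$
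minimize $H_n$. Then $(q_n)$ has a weak-$*$ convergent subsequence, and the
limit of any such subsequence solves~\eqref{BP}.
\end{corollary}
\begin{proof}
By continuity and~\eqref{domains}, there is $w_0>0$ with $w\ge w_0$ on
$\Omega_n$ for large $n$. For such $n$ and fixed $u\in\A(\Omega)$,
Lemma~\ref{sandwich} gives
\[
  w_0\|q_n\|_1-\frac32\delta_n\int_Kw\dd x\le H_n(q_n)\le H_n(u)
  \le J(u)+\frac{\eps_n}\alpha\|u\|_\alpha^\alpha .
\]
So $(q_n)$ is bounded in $\M(K,\R^d)$ and has a weak-$*$ convergent
subsequence. Let $q$ be the limit of such a subsequence, and let $(p_n)$ be a
recovery sequence for an arbitrary $p$. Along the subsequence,
$H(q)\le\liminf_nH_n(q_n)\le\limsup_nH_n(p_n)\le H(p)$.
\end{proof}

\subsection{Convergence for vanishing Huber regularization}

Lemma~\ref{sandwich} also gives the remaining convergence result,
\cite[Theorem~4.8 and Corollary~4.9]{LMM}, in which $\eps$ is fixed. The
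right-hand side of the constraint there is a general functional, so we allow an
arbitrary closed convex feasible set.

\begin{theorem}\label{huber}
Let $\eps>0$, let $D\subset\R^d$ be compact and let
$\mathcal C\subset L^\alpha(D,\R^d)$ be closed and convex. On $\M(D,\R^d)$ let
$F_\delta:=E^D_{\eps,\delta}$ on $\mathcal C$ and $F_\delta:=\infty$ elsewhere.
If $0\le\delta_n\to0$, then $F_{\delta_n}$ $\Gamma$-converges to $F_0$. If
$\mathcal C\neq\emptyset$, any sequence of minimizers of $F_{\delta_n}$ has a
subsequence converging weak-$*$ to a minimizer of $F_0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{sandwich}, a sequence with $\sup_nF_{\delta_n}(q_n)<\infty$ is
bounded in $L^\alpha$. It therefore has a subsequence that converges weakly in
$L^\alpha$ to an element of $\mathcal C$.

\emph{1. $\liminf$-condition.} Let $q_n\wsto q$ with
$\liminf_nF_{\delta_n}(q_n)<\infty$. By the above, $q\in\mathcal C$ and
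$q_n\rightharpoonup q$ in $L^\alpha$ along a subsequence that attains the lower
limit. Both $J$ and $\|\cdot\|_\alpha$ are weakly lower semicontinuous, so the
lower bound of Lemma~\ref{sandwich} gives
$\liminf_nF_{\delta_n}(q_n)\ge J(q)+\frac\eps\alpha\|q\|_\alpha^\alpha=F_0(q)$.

\emph{2. $\limsup$-condition.} The upper bound says that $F_\delta\le F_0$, so
constant sequences are recovery sequences.

Finally, minimizers satisfy $F_{\delta_n}(q_n)\le F_0(v)<\infty$ for any fixed
$v\in\mathcal C$. A subsequence thus converges, and its limit minimizes $F_0$
as in Corollary~\ref{minimizers}.
\end{proof}

\section{Conclusion \& Outlook}\label{sec:conclusion}

The recovery sequence needs only one feasible $L^\alpha$ field and the
identity~\eqref{divfree}. These replace the Neumann problems on varying domains
and their uniform estimates \cite[Lemma~4.3 and Appendix~B]{LMM}. The smoothing
is chosen independently of $\eps$, $\delta$ and $\Omega_n$, which is why no
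coupling appears and one argument covers both $\delta=0$ and $\delta>0$. We add
three comments.

First, the elliptic hypothesis \cite[Assumption~2.8]{LMM}, which we do not
need, is a real restriction. It asks that the Neumann problem be solvable in
$W^{1,\alpha'}$. On a planar L-shaped domain, which is Lipschitz and (after a
translation) strictly star shaped, take polar coordinates at the re-entrant
corner. A radial cut-off of $r^{2/3}\cos(2\theta/3)$ solves a Neumann problem
with bounded right-hand side in $W^{1,2}$, where solutions are unique up to
constants. Its gradient is not in $L^6$, so the hypothesis fails there for
$\alpha\le6/5$.

Second, \cite[Lemma~A.1]{LMM} asserts that mollifications of $q$ converge to
$q$ in norm. This cannot hold if $q$ has a singular part, because $L^1$ is a
closed subspace of the space of measures. The weaker
properties~\eqref{averages} suffice, so the convergence theorems of~\cite{LMM}
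are unaffected.

Third, the bound $\alpha<\frac d{d-1}$ enters our proofs only through
Lemma~\ref{feasible}. With the constraint~\eqref{weak}, the convergence results
therefore hold for every $\alpha\in(1,\infty)$ for which
$\A(\Omega)\ne\emptyset$. This is the case if $\mu\in L^\alpha(\Omega)$, since
the inequalities of H\"older and Poincar\'e then replace~\eqref{morrey}. In
particular, the case $\alpha=d=2$ with bounded marginals, used in the
experiments of~\cite{LMM}, is covered. We have not addressed rates of
convergence, which would require quantitative control of $\|S_ku-u\|_1$ and of
the modulus of continuity of $w$.

\appendix
\section{General Lipschitz domains}

Assumption~\ref{star} served only to push $\Omega$ into its interior. On a
Lipschitz domain this can be done by a nonlinear map. The possibility of using
nonlinear deformations was anticipated in \cite[Remark~4.2]{LMM}.

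\begin{lemma}\label{shrink}
Under Assumption~\ref{general}, there are smooth diffeomorphisms $T_k$ of
$\R^d$ such that $T_k(\Omega)\subset\Omega^\circ$, and $T_k\to\mathrm{id}$ and
$DT_k\to I$ uniformly.
\end{lemma}
\begin{proof}
Each point of $\Omega$ has an open neighborhood $U$, a vector $e$ and a number
$t_0>0$ with $(\Omega\cap U)+te\subset\Omega^\circ$ for $0<t<t_0$. At an
interior point take $U=\Omega^\circ$ and $e=0$. Near a boundary point, $\Omega$
is the region below a graph in suitable coordinates, and we let $e$ point
downwards. Cover $\Omega$ by finitely many such sets $U_1,\dots,U_m$, with
vectors $e_i$. Choose $\chi_i\in C_c^\infty(U_i)$ with $0\le\chi_i\le1$ and
$\sum_i\chi_i>0$ on $\Omega$.

For small $t>0$, the map $P_{i,t}(x):=x+t\chi_i(x)e_i$ is a diffeomorphism of
$\R^d$. It fixes $x\in\Omega$ if $\chi_i(x)=0$ and sends it into $\Omega^\circ$
otherwise. Under $P_{m,t}\circ\dots\circ P_{1,t}$, a point $x\in\Omega$ thus
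stays fixed until the first index with $\chi_i(x)>0$, is then sent into
$\Omega^\circ$, and remains there. These compositions have the required
properties along any sequence of sufficiently small $t_k\to0$.
\end{proof}

\begin{theorem}
Lemma~\ref{density}, Theorem~\ref{main} and Corollary~\ref{minimizers} hold
without Assumption~\ref{star}.
\end{theorem}
\begin{proof}
Only the proof of Lemma~\ref{density} changes. Choose $r_k\in(0,1/k]$ with
$T_k(\Omega)+B_{r_k}\subset\Omega$, take $\rho_k$ as before, and set
\[
  S_kp(y):=\int\rho_k(y-T_k(x))\,DT_k(x)\dd p(x),\qquad v_k:=u+S_k(q-u).
\]
Again $S_kp$ is smooth and supported in $\Omega$. For $p=q-u$ the chain rule
gives
\[
  \dv S_kp(y)=-\int\nabla_x\bigl[\rho_k(y-T_k(x))\bigr]\cdot\mathrm{d}p(x)=0,
\]
so $v_k\in\A(\Omega)$. The averages $f_k(x):=\int\rho_k(y-T_k(x))f(y)\dd y$ of
a continuous $f$ still converge uniformly on $\Omega$. With $\|DT_k\|$ denoting
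the pointwise operator norm,~\eqref{averages} becomes
\[
  \int\xi\cdot S_kq\dd y=\int(DT_k^\top\xi_k)\cdot\mathrm{d}q
  \to\int\xi\cdot\mathrm{d}q,
  \qquad
  J(S_kq)\le\int w_k\|DT_k\|\dd|q|\to J(q).
\]
Finally, $S_ku=\rho_k*L_ku$, where
$L_kf:=(DT_k\,f/|\det DT_k|)\circ T_k^{-1}$. The operators $L_k$ are uniformly
bounded on $L^1(\R^d,\R^d)$. For continuous $f$ with compact support,
$L_kf\to f$ uniformly, with supports in a fixed ball. By density, $L_ku\to u$
in $L^1$. Hence $S_ku\to u$ in $L^1$, and we conclude as before.
\end{proof}

\end{document}
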